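\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks
\DeclareMathOperator{\tr}{Tr}
\newcommand{\id}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Perr}{P_{\mathrm{err}}}
\newcommand{\ketbra}[1]{\ket{#1}\!\bra{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{\large\bfseries Error exponents and dispersion of pure-state channels\\ whose output is measured in pieces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The decoders known to attain the error exponent of a classical-quantum channel measure all $n$ outputs jointly. Here I determine what is possible near the capacity $C$ when the receiver must instead measure them in a fixed number $J$ of consecutive pieces of equal length. For every pure-state channel with finite input alphabet and dispersion $V>0$, the optimal error exponent is $(1+o(1))(C-R)^2/2JV$ as the rate $R$ approaches $C$, and the optimal error probability at rate $C-z\sqrt{JV/n}$ tends to $1-\Phi(z)^J$. These are the values attained by $J$ unrelated codes. Coding across the pieces, soft decisions, adaptive measurements and feedback between the pieces therefore gain nothing at this order, whereas for classical channels the division into pieces costs nothing at all. It follows that on these channels a receiver with $o(n)$ qubits of memory attains only a vanishing fraction of the error exponent as $R\to C$. The proof works with the Gram matrix of the code, which is the state of the dual privacy amplification problem, and shows that a decodable code gains very little from list decoding.
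\end{abstract}

\section{Introduction}
Just below the capacity $C$ of a classical channel, the error probability of the best codes of length $n$ and rate $R$ decays with exponent approximately $(C-R)^2/2V$~\cite{gallager,sgb}. The same constant $V$, the dispersion, governs the approach to capacity at fixed error probability~\cite{strassen}. Long codes perform this well because a stretch of bad noise is offset by the rest of the block. The receiver can record the symbols as they arrive and combine the evidence at the end.

The same formulas hold for channels with classical input and quantum output (CQ channels). Burnashev and Holevo proved the random coding bound for pure-state outputs~\cite{bh}, and Dalai the sphere-packing bound~\cite{dalai}. Renes obtained the random coding exponent for symmetric channels~\cite{renes22} by carrying a bound of Hayashi on privacy amplification~\cite{hayashi} through the duality of channels and codes~\cite{renes18}. Arbitrary CQ channels followed in \cite{renes25,liyang,chengliu}. The second-order~\cite{tt,wrg} and moderate deviation~\cite{ctt,chenghsieh} asymptotics are also known. All of these results use a joint measurement of the entire output, and duality in particular establishes that a good decoder exists without describing it. It is therefore natural to ask whether the receiver really has to keep the quantum signal until the end.

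As far as the capacity is concerned, it does not. One may measure blocks of large fixed length and protect the outcomes by a classical outer code, in the manner of Forney~\cite{forney}. Chung, Guha, and Zheng bounded the resulting rate from below for pure-state channels, which describe laser pulses sent through a lossy medium~\cite{cgz}. Adapting each measurement to the earlier outcomes does not increase the rate~\cite{fn}. For the error exponent, suppose that the output is measured in $J$ pieces. Using a separate code on each piece divides the exponent by $J$. Classical experience suggests that one long code and sufficiently informative measurement outcomes would recover much of this loss.

In this paper I show that, near capacity, they recover none of it. For every pure-state channel with finite input alphabet and $V>0$, and for fixed $J$, the error exponent and the largest code size at error probability $\varepsilon\in(0,1)$ are
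\begin{equation}
E_J(R)=(1+o(1))\,\frac{(C-R)^2}{2JV}\,,\qquad
\log M=nC-\sqrt{nJV}\,\Phi^{-1}\big((1-\varepsilon)^{1/J}\big)+o(\sqrt n)\,.
\end{equation}
Here $\Phi$ is the standard normal distribution function, and the first limit is $R\uparrow C$. The precise statement, Theorem~\ref{thm:main}, also covers moderate deviations. It allows feedback and a small quantum memory between the pieces. Letting $J$ grow shows that a receiver with sublinear quantum memory has exponent $o((C-R)^2)$.

The reason is that a measurement on pure product states cannot fail by a small amount. If a random classical code meets noise that is too strong by $k$ nats, the receiver can still confine the message to a list of about $e^k$ entries. Theorem~\ref{thm:list} shows that for a decodable code on a pure-state channel, a list of size $e^k$ makes up for a shortfall of only $o(k)$ nats when $\sqrt n\leq k\ll n$. A piece that falls slightly short thus loses more information than the other pieces can supply.

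As in \cite{renes22}, the argument takes place on the dual side. There a list decoder is a decomposition of the Gram matrix into nearly sparse vectors. This description is known in the zero-error setting~\cite{jlrs}, where Dalai, Girardi, and Lami have also observed that lists can be less useful for pure-state channels than for classical ones~\cite{dgl}. One step below amplifies a small success probability using a low-degree polynomial. That idea comes from the approximation of the OR function~\cite{bcwz}, and related amplification arguments appear in recent strong converses~\cite{kondra,bt}.

\section{Mathematical setup}
\subsection{Channels and receivers}
Logarithms are natural. A pure-state channel $W$ maps each letter $a$ of an alphabet $\cX$ of size $q$ to a unit vector $\ket{\psi_a}$. Write $\psi_a=\ketbra{\psi_a}$, and $\ket{\psi_x}=\bigotimes_i\ket{\psi_{x_i}}$ for a word $x$. We may assume that the vectors span the output space $\cH$ and, after merging letters, that no two are proportional. Then
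\begin{equation}
\kappa=\tfrac1q\big(1-\max_{a\neq a'}|\braket{\psi_a|\psi_{a'}}|\big)>0\,.
\end{equation}
With $\sigma_P=\sum_aP(a)\psi_a$, the capacity is the maximal von Neumann entropy $C=\max_PH(\sigma_P)$~\cite{hausladen}. The maximizing state $\sigma$ is unique by strict concavity. The first-order condition at the maximum shows that $\sigma$ is invertible and that $-\bra{\psi_a}\log\sigma\ket{\psi_a}\leq C$ for all $a$. The dispersion is
\begin{equation}
V=\tr[\sigma(\log\sigma)^2]-C^2\,.
\end{equation}
We assume throughout that $V>0$, which means that $\sigma$ is not maximally mixed. Any two distinct nonorthogonal states give an example.

A \emph{$J$-round scheme} transmits one of $M$ equiprobable messages using $n=b_1+\dots+b_J$ instances of $W$. The receiver has unlimited classical memory and a quantum memory of dimension $D$, initially in a fixed state. In round $j$ it obtains $b_j$ channel outputs. To these and to the quantum memory it applies an arbitrary instrument with finitely many outcomes, and it keeps only the outcome and the new state of the quantum memory. Both the instrument and the word sent in round $j$ may depend on all earlier outcomes. The message is finally estimated from the $J$ outcomes. The case $D=1$ is that of measuring in pieces.

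We fix $J$ and any sequence of lengths with $b_j=n/J+o(n)$, and denote by $\Perr$ the infimum of the average error probability over schemes with given $M$ and $D$. The error exponent $E_J(R)$ is the supremum of $\limsup_n-\frac1n\log\Perr$ for $M=\lceil e^{nR}\rceil$, taken over all such lengths and all memories with $\log D=o(n)$.

\begin{theorem}\label{thm:main}
Let $W$ be a pure-state channel with finite input alphabet and $V>0$, and fix $J\geq1$.
\begin{enumerate}
\item[(a)] If $\log M=nC-z\sqrt{nJV}+o(\sqrt n)$ for some $z\in\mathbb R$, and $\log D=o(\sqrt n)$, then
\begin{equation}
\lim_{n\to\infty}\Perr=1-\Phi(z)^J\,.
\end{equation}
\item[(b)] If $\log M=n(C-a_n)$ with $a_n\to0$ and $a_n\sqrt n\to\infty$, and $\log D=o(na_n)$, then
\begin{equation}
\lim_{n\to\infty}\frac{-\log\Perr}{na_n^2}=\frac1{2JV}\,.
\end{equation}
\item[(c)] The error exponent satisfies
\begin{equation}
\lim_{R\uparrow C}\frac{E_J(R)}{(C-R)^2}=\frac1{2JV}\,.
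\end{equation}
\end{enumerate}
All three limits are attained by $J$ separate codes, without quantum memory, adaptivity or feedback.
\end{theorem}

The usual error exponent is $E_1(R)$. Now consider block codes without feedback, and receivers which process the outputs in order while never holding more than $o(n)$ qubits. Let $E_\infty(R)$ be their optimal exponent. This class includes all concatenated schemes with inner measurements of length $o(n)$, whatever the outer decoder. Each such receiver is a $J$-round receiver for every $J$, so part (c) has the following consequence.

\begin{corollary}\label{cor:stream}
Under the assumptions of Theorem~\ref{thm:main}, $E_\infty(R)/E_1(R)\to0$ as $R\uparrow C$.
\end{corollary}

\subsection{Entropy fluctuations}
For $x\in\cX^b$ of type $P$, put $\tilde\sigma_P=\frac12(\sigma+\sigma_P)$, and let $K_x\geq0$ be the result of measuring the observable $-\log\tilde\sigma_P^{\otimes b}$ on $\ket{\psi_x}$. Define the nondecreasing function
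\begin{equation}
F_b(r)=\min_{x\in\cX^b}\Pr[K_x\leq r]\,.
\end{equation}
Let $T_r$ project onto the span, over all types $P$, of the eigenvectors of $\tilde\sigma_P^{\otimes b}$ with eigenvalue at least $e^{-r}$. Then
\begin{equation}\label{eq:Tr}
\tr T_r\leq(b+1)^qe^r\,,\qquad \bra{\psi_x}T_r\ket{\psi_x}\geq F_b(r)\quad\text{for all }x\in\cX^b\,.
\end{equation}

\begin{lemma}\label{lem:F}
The function $F_b$ has the following properties.
\begin{enumerate}
\item[(i)] There is $c_0>0$ such that $1-F_b(bC+g)\leq e^{-c_0g^2/b}$ for all $b$ and all $g\geq0$.
\item[(ii)] As $b\to\infty$, $1-F_b(bC-z\sqrt{bV})\leq\Phi(z)+o(1)$ uniformly in $z\in\mathbb R$.
\item[(iii)] For every $\xi>0$ there is $\delta>0$ such that $F_b(bC-g)\geq e^{-(1+\xi)g^2/2bV}$ whenever $\sqrt b/\delta\leq g\leq\delta b$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\tilde\sigma_P\geq\sigma/2$, the variable $K_x$ is a sum of $b$ independent and uniformly bounded terms. Its mean $b\,\mathsf m(P)$ and variance $b\,\mathsf v(P)$ are continuous in $P$. Operator concavity of the logarithm gives
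\begin{equation}
\mathsf m(P)=-\tr[\sigma_P\log\tilde\sigma_P]\leq\tfrac12\big(C+H(\sigma_P)\big)\leq C\,,
\end{equation}
so (i) is Hoeffding's inequality. If $\mathsf m(P)=C$, then $\sigma_P=\sigma$, and every letter in the support of $P$ contributes a term of mean exactly $C$. Hence $\mathsf v(P)=V$. By compactness, for every $\eta>0$ there is $\eta'>0$ such that each $P$ satisfies $\mathsf m(P)\leq C-\eta'$ or $|\mathsf v(P)-V|\leq\eta$.

For types of the first kind, $\Pr[K_x\leq b(C-\eta'/2)]\to1$ uniformly. For those of the second kind, the Berry--Esseen theorem gives (ii) at each fixed $z$ as $\eta\to0$, and uniformity in $z$ follows by monotonicity. Part (iii) follows in the same way from Kolmogorov's lower bound~\cite[Theorem 5.2.2]{stout}. It states that for every $\xi>0$ there is $\delta>0$ such that a sum $S$ of independent centered variables bounded by $B$, with total variance $s^2$, obeys $\Pr[S\geq g]\geq e^{-(1+\xi)g^2/2s^2}$ for $s/\delta\leq g\leq\delta s^2/B$.
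\end{proof}

\subsection{Duality}\label{sec:duality}
The states which reach the receiver in one round, including its memory, have the form
\begin{equation}\label{eq:states}
\ket{\phi_m}=\ket{\psi_{x(m)}}\otimes\ket{\omega_m}\,,\qquad x(m)\in\cX^b\,,\quad\ket{\omega_m}\in\mathbb C^D\text{ a unit vector}\,.
\end{equation}
The words $x(m)$ need not be distinct. For $N$ such states let $\Psi=\sum_m\ket{\phi_m}\!\bra m$, and let $G=\Psi^*\Psi$ be the Gram matrix. Up to transposition, $G/N$ is the state of the system that purifies the receiver.

The relation to privacy amplification is easiest to see for two states of overlap $1-2p$, a binary linear code, and $D=1$. Then the eigenvalues of $G/N$ are the probabilities of the hash values of $b$ independent Bernoulli$(p)$ bits, hashed by the generator matrix of the code. This is the dual extractor of \cite{renes22}, and the code is reliable when $G$ is close to $\id$. We work with $G$ directly, since our codes need not be linear.

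A rank-one measurement $\{\ketbra y\}$ by the receiver yields the decomposition
\begin{equation}\label{eq:decomp}
G=\sum_y\ketbra{w_y}\,,\qquad\ket{w_y}=\Psi^*\ket y\,,
\end{equation}
in which $|\braket{m|w_y}|^2$ is the probability of $y$ given $m$. If the outcome confines the message to a short list, then $\ket{w_y}$ is close to a vector of small support.

We will also add noise to the dual state. Let $d(m,m')$ be the Hamming distance between $x(m)$ and $x(m')$, and for $\tau\in(0,1)$ define the dephasing map
\begin{equation}
\cD_\tau(A)_{mm'}=(1-\tau)^{d(m,m')}A_{mm'}\,.
\end{equation}
It has two useful representations. First, choose functions $z_1,\dots,z_b$ on $\cX$ independently. With probability $1-\tau$ let $z_i\equiv1$, and otherwise let the values $z_i(a)$ be independent uniform phases. The diagonal unitary $Z$ with entries $Z_{mm}=\prod_iz_i(x_i(m))$ then satisfies $\cD_\tau(A)=\E[ZAZ^*]$. Second, let
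\begin{equation}
\ket{\chi_a}=\sqrt{1-\tau}\ket\bot+\sqrt\tau\ket a\in\mathbb C^{q+1}\,,\qquad\ket{\chi_x}=\textstyle\bigotimes_i\ket{\chi_{x_i}}\,.
\end{equation}
Then $\cD_\tau(G)$ is the Gram matrix of the vectors $\ket{\phi_m}\ket{\chi_{x(m)}}$. Moreover, for any $v\in\mathbb C^N$ the operators $\cD_\tau(\ketbra v)$ and $\sum_m|v_m|^2\ketbra{\chi_{x(m)}}$ have the same nonzero spectrum, as they are the marginals of $\sum_mv_m\ket m\ket{\chi_{x(m)}}$.

\section{List decoding}
A list decoder is a measurement together with a set of messages for each outcome, and it errs if the transmitted message is not in the set. The following theorem contains the main work. The parameter $n$ is just an upper bound on the word length.

\begin{theorem}\label{thm:list}
There are positive constants $c,\lambda_0,n_0$, depending only on $W$, with the following property. Let $n\geq n_0$, $b\leq n$ and $\sqrt n\leq k\leq\lambda_0n$, and set
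\begin{equation}\label{eq:params}
\lambda=\frac kn\,,\qquad\ell=\lambda^{3/2}n\,,\qquad t=2\log D+c\,k\,\frac{\log\log(1/\lambda)}{\log(1/\lambda)}\,.
\end{equation}
Suppose that $N$ states of the form \eqref{eq:states} admit operators $\Gamma_m\geq0$ with $\sum_m\Gamma_m\leq\id$ and $\bra{\phi_m}\Gamma_m\ket{\phi_m}\geq e^{-\ell}$ for all $m$. Then every list decoder with lists of size at most $e^k$ has average error probability
\begin{equation}
\varepsilon_{\mathrm{list}}\geq F_b(\log N-t)-e^{-\ell}\,.
\end{equation}
\end{theorem}

The usual sphere-packing argument has about $k$ in place of $t$. Some decodability hypothesis is needed to improve on it, because one could repeat each word of a good code $e^k$ times.

The proof finds a subspace on which $G$ has large eigenvalues and which is almost orthogonal to every vector of support size at most $e^k$. By \eqref{eq:decomp}, the weight of $G$ on this subspace must then come from decoding errors. Throughout the section we assume the hypotheses of the theorem, with $\lambda_0$ small and $n_0$ large. Implied constants depend only on $W$. Note that $\ell\geq n^{1/4}$, and put $\Lambda=\log(n/\ell)=\frac32\log(1/\lambda)$. We will twice use the estimate, valid for $w,\alpha\geq0$,
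\begin{equation}\label{eq:count}
\sum_{i\leq w}\binom bi\alpha^i\leq(n/\ell)^w(1+\alpha\ell/n)^b\leq e^{w\Lambda+\alpha\ell}\,.
\end{equation}

\subsection{Dephasing the dual state}
A little dephasing removes nearly all the weight that $G$ has on large eigenvalues.

\begin{lemma}\label{lem:flat}
There is a number $L$ with $\log L=\log D+O(\lambda^{1/4}\Lambda k)$ such that, for every $\tau\in[\lambda^{1/4},1)$, the projector $B_\tau$ onto the eigenvalues of $\cD_\tau(G)$ not exceeding $L$ satisfies
\begin{equation}
\tr[\cD_\tau(G)(\id-B_\tau)]\leq Ne^{-10\ell}\,.
\end{equation}
\end{lemma}
\begin{proof}
We approximate the vectors $\ket{\phi_m}\ket{\chi_{x(m)}}$ by vectors whose Gram matrix has norm at most $L/4$.

We begin with a polynomial. Let $w=\lceil15\ell/\tau\rceil$, $\beta=\sqrt{1-\tau}$ and $\zeta=(1-\tau)^{w+1}\leq e^{-15\ell}$. Expansion in partial fractions gives
\begin{equation}
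\Big(\frac{\beta-s}{1-\beta s}\Big)^{w+1}=\beta^{-(w+1)}+\sum_{i\geq0}p_0(i)\,\beta^is^i
\end{equation}
for a real polynomial $p_0$ of degree at most $w$. Setting $s=0$ shows that $p_0(0)^2=(1-\zeta)^2/\zeta$. The left side has modulus one on the unit circle, so Parseval's identity gives $\sum_{i\geq1}p_0(i)^2\beta^{2i}=1-\zeta$. Hence $p=p_0/p_0(0)$ satisfies
\begin{equation}\label{eq:poly}
p(0)=1\,,\qquad p(i)^2(1-\tau)^i\leq\frac\zeta{1-\zeta}\leq2\zeta\quad\text{for all integers }i\geq1\,.
\end{equation}
In particular $|p(i)|\leq2$ for $0\leq i\leq w$. The coefficients in $p(i)=\sum_{j\leq w}\gamma_j\binom ij$ are the finite differences of $p$ at zero, so $|\gamma_j|\leq2^{j+1}$.

Next define vectors in $\cH^{\otimes b}$ by
\begin{equation}
\ket{u_m}=\frac{(\id\otimes\bra{\omega_m})\,\Gamma_m\ket{\phi_m}}{\bra{\phi_m}\Gamma_m\ket{\phi_m}}\,.
\end{equation}
Since $\Gamma_m\ketbra{\phi_m}\Gamma_m\leq\Gamma_m$, the operator $\ketbra{u_m}$ is at most $e^{2\ell}$ times the partial trace of $\Gamma_m$ over the memory. Thus
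\begin{equation}\label{eq:frame}
\braket{\psi_{x(m)}|u_m}=1\,,\qquad\|u_m\|\leq e^\ell\,,\qquad\sum_m\ketbra{u_m}\leq De^{2\ell}\id\,.
\end{equation}
For a word $x$, let $\hat n_x=\sum_i(\id-\psi_{x_i})$, with the $i$th term acting on position $i$, and let
\begin{equation}
A_x=\bigotimes_i\big(\sqrt{1-\tau}\,\id\otimes\ket\bot+\sqrt\tau\,\psi_{x_i}\otimes\ket{x_i}\big)\,.
\end{equation}
Then $A_x\ket{\psi_x}=\ket{\psi_x}\ket{\chi_x}$ and $A_x^*A_x=(1-\tau)^{\hat n_x}$. Put $\ket{\xi_m}=A_x\,p(\hat n_x)\ket{u_m}$ with $x=x(m)$. The kernel of $\hat n_x$ is spanned by $\ket{\psi_x}$, so \eqref{eq:poly} and \eqref{eq:frame} imply
\begin{equation}\label{eq:approx}
\big\|\ket{\xi_m}-\ket{\psi_{x(m)}}\ket{\chi_{x(m)}}\big\|^2\leq2\zeta e^{2\ell}\leq2e^{-13\ell}\,.
\end{equation}

To bound the Gram matrix of the $\ket{\xi_m}$, first take any fixed projector $Y$ on $\cH^{\otimes b}$ and any coefficients $v_m$. Expand $A_x$ according to the set $I$ of positions at which the second summand is chosen. Different pairs $(I,x_I)$ give orthogonal vectors in the added register. Writing $\psi_a^I$ for the projector $\bigotimes_{i\in I}\psi_{a_i}$, we get from \eqref{eq:frame}
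\begin{equation}\label{eq:fixedY}
\Big\|\sum_mv_mA_{x(m)}Y\ket{u_m}\Big\|^2
=\sum_I\tau^{|I|}(1-\tau)^{b-|I|}\sum_{a\in\cX^I}\Big\|\psi_a^IY\!\!\sum_{m:\,x_I(m)=a}\!\!v_m\ket{u_m}\Big\|^2
\leq De^{2\ell}\|v\|^2\,.
\end{equation}
Now $p(\hat n_x)=\sum_{|S|\leq w}\gamma_{|S|}\prod_{i\in S}(\id-\psi_{x_i})$. For each set $S$, group the messages by the value of $x_S(m)$. Within a group the product is a fixed projector, and \eqref{eq:fixedY} applies. By the triangle inequality and \eqref{eq:count},
\begin{equation}
\Big\|\sum_m\ket{\xi_m}\!\bra m\Big\|\leq2\sqrt D\,e^\ell\sum_{j\leq w}\binom bj(2q)^j\leq2\sqrt D\,e^{w\Lambda+(2q+1)\ell}\,.
\end{equation}
Since $w\leq16\lambda^{1/4}k$, this is at most $\sqrt L/2$ for an $L$ of the stated size. Appending $\ket{\omega_m}$ to $\ket{\xi_m}$ multiplies the Gram matrix entrywise by a positive semidefinite matrix with unit diagonal, which does not increase its norm.

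The operator $\Psi_\tau=\sum_m\ket{\phi_m}\ket{\chi_{x(m)}}\!\bra m$ is therefore a sum $\Xi+\Xi'$ with $\|\Xi\|\leq\sqrt L/2$ and, by \eqref{eq:approx}, Hilbert--Schmidt norm $\|\Xi'\|_2^2\leq2Ne^{-13\ell}$. As $\Psi_\tau^*\Psi_\tau=\cD_\tau(G)$ exceeds $L$ on the range of $\id-B_\tau$,
\begin{equation}
\|\Psi_\tau(\id-B_\tau)\|_2\leq\tfrac12\sqrt L\,\|\id-B_\tau\|_2+\|\Xi'\|_2\leq\tfrac12\|\Psi_\tau(\id-B_\tau)\|_2+\|\Xi'\|_2\,.
\end{equation}
The trace in question is thus at most $8Ne^{-13\ell}\leq Ne^{-10\ell}$.
\end{proof}

\subsection{Sparse vectors}
The next bound uses the fact that distinct pure states are not parallel. The unitary $Z$ is that of Section~\ref{sec:duality} with parameter $\tau$.

\begin{lemma}\label{lem:angle}
For $\tau\in[\lambda^{1/4},1)$, any projector $\Pi$ on $\mathbb C^N$, and any nonzero $v\in\mathbb C^N$,
\begin{equation}
\E\,\|\Psi Z^*B_\tau\Pi Zv\|^2\leq L\,\tr[\Pi]\,\max_{m:\,v_m\neq0}\,\sum_{m'}|v_{m'}|^2e^{-\kappa\tau d(m,m')}\,.
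\end{equation}
\end{lemma}
\begin{proof}
Consider first a single position, with random function $z$. Regard random vectors in $\cH$ as a Hilbert space with inner product $\E\braket{\cdot|\cdot}$. For $a\in\cX$ and $f\in\mathbb C^{\cX}$ define
\begin{equation}
U_af=z(a)\sum_{e\in\cX}\overline{z(e)}\,f_e\ket{\psi_e}\,,\qquad\hat f=\sum_{e\in\cX}f_e\ket{\psi_e}\,.
\end{equation}
Averaging over the phases gives, for $a\neq a'$,
\begin{align}
\|U_af\|^2&=(1-\tau)\|\hat f\|^2+\tau\|f\|^2\leq q\|f\|^2\,,\\
\langle U_{a'}f',U_af\rangle&=(1-\tau)\langle\hat f',\hat f\rangle+\tau\,\overline{f'_{a'}}f_a\braket{\psi_{a'}|\psi_a}\,.
\end{align}
We have $|\braket{\psi_{a'}|\psi_a}|\leq1-q\kappa$, and the first line implies
\begin{equation}
(1-\tau)\|\hat f\|^2+\tau(1-q\kappa)\|f\|^2\leq(1-\kappa\tau)\|U_af\|^2\,.
\end{equation}
The Cauchy--Schwarz inequality then gives $|\langle U_{a'}f',U_af\rangle|\leq e^{-\kappa\tau}\|U_{a'}f'\|\,\|U_af\|$. In other words, the projectors $R_a$ onto the ranges of the $U_a$ satisfy $\|R_aR_{a'}\|\leq e^{-\kappa\tau}$. The positions are independent, so the tensor products $R_x=\bigotimes_iR_{x_i}$ satisfy $\|R_{x(m)}R_{x(m')}\|\leq e^{-\kappa\tau d(m,m')}$.

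Now write $\Psi Z^*B_\tau\Pi Zv=\sum_mv_m\eta_m$, where $\eta_m=Z_{mm}\Psi Z^*B_\tau\Pi\ket m$. Each $\eta_m$ is a deterministic linear combination of the random vectors $Z_{mm}\overline{Z_{m'm'}}\ket{\phi_{m'}}$, and so lies in the range of $R_{x(m)}\otimes\id$. Furthermore,
\begin{equation}
\E\|\eta_m\|^2=\bra m\Pi B_\tau\cD_\tau(G)B_\tau\Pi\ket m\leq L\,\Pi_{mm}\,.
\end{equation}
The expectation to be bounded is therefore at most
\begin{equation}
L\sum_{m,m'}|v_m||v_{m'}|\sqrt{\Pi_{mm}\Pi_{m'm'}}\;e^{-\kappa\tau d(m,m')}\leq L\sum_{m,m'}\Pi_{mm}|v_{m'}|^2e^{-\kappa\tau d(m,m')}\,,
\end{equation}
where the sums run over the support of $v$ and the last step is the inequality of arithmetic and geometric means.
\end{proof}

To use this we need a projector $\Pi$ which nearly contains $Zv$ and whose rank is nearly cancelled by the last factor. There need not be one for a given $\tau$. However, a sparse vector can be cut into a few parts, each of which has such a projector at some scale. Define
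\begin{equation}
\tau_s=\lambda^{1/4}(7\Lambda/\kappa)^{s-1}\,,\qquad s=1,2,\dots\,,
\end{equation}
and let $\mu$ be the number of $s$ with $\tau_s<1$. Then
\begin{equation}\label{eq:mu}
\mu\leq\log n\,,\qquad\frac1\mu=O\Big(\frac{\log\log(1/\lambda)}{\log(1/\lambda)}\Big)\,.
\end{equation}

\begin{lemma}\label{lem:scales}
Every unit vector in $\mathbb C^N$ with at most $e^k$ nonzero entries is the sum of a vector of norm at most $e^{-k/2}$ and at most $\mu(2k+1)$ parts of norm at most one. For each part $v$ there are an index $s\leq\mu$ and a projector $\Pi$ such that, with $\tau=\tau_s$,
\begin{gather}
\E\,\|(\id-\Pi)Zv\|^2\leq e^{-6\ell}\,,\label{eq:contain}\\
\tr[\Pi]\,\max_{m:\,v_m\neq0}\,\sum_{m'}|v_{m'}|^2e^{-\kappa\tau d(m,m')}\leq e^{2k/\mu+O(\ell\Lambda)}\,.\label{eq:cancel}
\end{gather}
\end{lemma}
\begin{proof}
Let $\nu(m)$ be the squared moduli of the entries of the given vector. The entries with $\nu(m)<e^{-2k}$ form a vector of norm at most $e^{-k/2}$. For every other $m$, the function
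\begin{equation}
h_m(\tau)=-\log\sum_{m'}\nu(m')e^{-\kappa\tau d(m,m')}
\end{equation}
is nondecreasing on $\tau\geq0$ and takes values in $[0,2k]$. Hence we can choose $s\leq\mu$ with $h_m(\tau_{s+1})-h_m(\tau_s)\leq2k/\mu$. Classify $m$ by this $s$ and by the integer $h=\lfloor h_m(\tau_s)\rfloor$. The parts are the restrictions of the vector to the nonempty classes. Fix one of them, $v$, and write $\tau=\tau_s$. By construction, the maximum in \eqref{eq:cancel} is at most $e^{-h}$.

We now cover the class by Hamming balls. Put $\theta=(n+1)e^{h+1+2k/\mu}$. Each $m$ in the class has $h_m(\tau_{s+1})\leq h+1+2k/\mu$, and $\kappa\tau_{s+1}=7\Lambda\tau$. We can therefore assign to it a radius $\Delta\in\{0,\dots,n\}$ with
\begin{equation}
\nu\big(\{m':d(m,m')\leq\Delta\}\big)\geq\theta^{-1}e^{7\Lambda\tau\Delta}\,.
\end{equation}
Among the $m$ with a given radius $\Delta$, choose a maximal set of centers at mutual distance greater than $2\Delta$. Their balls are disjoint, so there are at most $\theta e^{-7\Lambda\tau\Delta}$ centers. Every $m$ with this radius is within $2\Delta$ of one of them.

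Consider a center with word $x^0$. Measure each position $i$ of $(\mathbb C^{q+1})^{\otimes b}$ to see whether it is in the state $\ket{\chi_{x_i^0}}$, and count the positions which are not. By \eqref{eq:count}, the subspace on which this count is at most $7\tau\Delta+6\ell$ has dimension at most $e^{7\Lambda\tau\Delta+(6\Lambda+q)\ell}$. If $x$ is within $2\Delta$ of $x^0$, the count in the state $\ket{\chi_x}$ is a sum of at most $2\Delta$ independent Bernoulli variables of mean $1-(1-\tau)^2\leq2\tau$. Its exponential has mean at most $e^{4(e-1)\tau\Delta}\leq e^{7\tau\Delta}$. So $\ket{\chi_x}$ has weight at most $e^{-6\ell}$ outside the subspace.

The span of these subspaces, over all radii and centers, has dimension at most
\begin{equation}
(n+1)\,\theta\,e^{(6\Lambda+q)\ell}=e^{h+2k/\mu+O(\ell\Lambda)}\,.
\end{equation}
The operator $\sum_m|v_m|^2\ketbra{\chi_{x(m)}}$ has weight at most $e^{-6\ell}$ outside this span. It has the same nonzero spectrum as $\cD_\tau(\ketbra v)$. Hence there is a projector $\Pi$, of rank at most the dimension of the span, with $\tr[(\id-\Pi)\cD_\tau(\ketbra v)]\leq e^{-6\ell}$. This gives both \eqref{eq:contain} and \eqref{eq:cancel}.
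\end{proof}

\subsection{Proof of Theorem~\ref{thm:list}}
For $s\leq\mu$ define $\Theta_s=\E[Z^*B_{\tau_s}Z]$, where $Z$ has parameter $\tau_s$. Then $0\leq\Theta_s\leq\id$, and Lemma~\ref{lem:flat} shows that $\Omega=\sum_{s\leq\mu}(\id-\Theta_s)$ satisfies $\tr[G\Omega]\leq\mu Ne^{-10\ell}$.

Let $v$ be one of the parts in Lemma~\ref{lem:scales}, with its $s$ and $\Pi$, and put $v'=\E[Z^*B_{\tau_s}\Pi Zv]$. By \eqref{eq:contain}, \eqref{eq:cancel}, Lemma~\ref{lem:angle} and convexity,
\begin{equation}\label{eq:vprime}
\|\Theta_sv-v'\|\leq e^{-3\ell}\,,\qquad\|\Psi v'\|^2\leq L'\,,\qquad\text{where}\quad\log L'=\log L+2k/\mu+O(\ell\Lambda)\,.
\end{equation}
The number $L'$ does not depend on $v$. Let $Q$ project onto the eigenvalues of $G$ exceeding $L'e^{6\ell}$. Then $\|Qv'\|\leq e^{-3\ell}$.

Within the range of $Q$, let $Q'$ project onto the eigenvalues of $Q\Omega Q$ not exceeding $e^{-6\ell}$. Since $Q-Q'\leq e^{6\ell}Q\Omega Q$ and $QGQ\leq G$,
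\begin{equation}\label{eq:QQ}
\tr[GQ]\leq\tr[GQ']+\mu Ne^{-4\ell}\,.
\end{equation}
Also $\|Q'(\id-\Theta_s)\|^2\leq\|Q'\Omega Q'\|\leq e^{-6\ell}$ for every $s\leq\mu$. Consequently
\begin{equation}
\|Q'v\|\leq\|Q'(\id-\Theta_s)v\|+\|\Theta_sv-v'\|+\|Qv'\|\leq3e^{-3\ell}\,.
\end{equation}
For small $\lambda_0$ and large $n_0$ we have $e^{-k/2}+3\mu(2k+1)e^{-3\ell}\leq e^{-2\ell}$. Adding up the parts, we conclude that
\begin{equation}\label{eq:uncertainty}
\|Q'v\|\leq e^{-2\ell}\|v\|\quad\text{for every $v$ with at most $e^k$ nonzero entries.}
\end{equation}

Now take a list decoder, which we may refine to have rank one. Split each vector in \eqref{eq:decomp} as $w_y=v_y+f_y$, where $v_y$ is its restriction to the list of $y$. Then $\sum_y\|f_y\|^2=N\varepsilon_{\mathrm{list}}$ and $\sum_y\|v_y\|^2\leq N$. By \eqref{eq:uncertainty},
\begin{equation}\label{eq:upper}
\sqrt{\tr[GQ']}=\Big(\sum_y\|Q'w_y\|^2\Big)^{1/2}\leq\sqrt N\big(\sqrt{\varepsilon_{\mathrm{list}}}+e^{-2\ell}\big)\,.
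\end{equation}

It remains to bound $\tr[GQ]$ from below. Using \eqref{eq:Tr} and $\|\Psi(\id-Q)\|^2\leq L'e^{6\ell}$, we have
\begin{equation}\label{eq:lower}
\sqrt{NF_b(r)}\leq\|(T_r\otimes\id)\Psi\|_2\leq\sqrt{\tr[GQ]}+\sqrt{L'e^{6\ell}\,D(n+1)^qe^r}\,.
\end{equation}
Take $r=\log N-t$. By Lemma~\ref{lem:flat}, \eqref{eq:mu} and \eqref{eq:vprime}, a sufficiently large $c$ in \eqref{eq:params} makes the last term at most $\sqrt Ne^{-2\ell}$. Together, \eqref{eq:QQ}, \eqref{eq:upper} and \eqref{eq:lower} give
\begin{equation}
\sqrt{F_b(\log N-t)}\leq\sqrt{\varepsilon_{\mathrm{list}}}+(2+\sqrt\mu)e^{-2\ell}\,.
\end{equation}
The theorem follows, as $2(2+\sqrt\mu)e^{-2\ell}\leq e^{-\ell}$ for large $n$. \qed

\section{Error exponents and dispersion}
\subsection{A single round}
In a scheme with several rounds, the prior at the start of a round is arbitrary, and the measurement need not be a decoder for any code. We therefore restate Theorem~\ref{thm:list} in terms of the information gained by a measurement.

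Let $\pi$ be a strictly positive distribution on a finite set of messages with states \eqref{eq:states}. For a measurement with outcome probabilities $p(y|m)$, define the information density
\begin{equation}
\imath(m,y)=\log\frac{p(y|m)}{\sum_{m'}\pi(m')p(y|m')}\,.
\end{equation}

\begin{lemma}\label{lem:round}
Let $n,b,k,\ell,t$ be as in Theorem~\ref{thm:list}, with $n$ sufficiently large, and put $\epsilon=e^{-\ell/4}$ and $t'=t+\ell+1$. For every $r\in\mathbb R$, the set $\mathcal S$ of messages satisfying both
\begin{equation}\label{eq:exception}
\Pr[\imath\geq r\,|\,m]\geq\epsilon\qquad\text{and}\qquad\Pr[\imath<r-k/2\,|\,m]<F_b(r-t')-\epsilon
\end{equation}
has $\pi(\mathcal S)<\epsilon$.
\end{lemma}
\begin{proof}
Suppose that $\pi(\mathcal S)\geq\epsilon$, and abbreviate $F=F_b(r-t')$. Then $F>0$, so $r\geq t'\geq\ell$, and $N_0=\lceil e^{r-\ell}\rceil\leq2e^{r-\ell}$. Form a code by drawing $N_0$ messages independently from $\pi(\cdot|\mathcal S)$. We have $\sum_m\pi(m)e^{\imath(m,y)}=1$ for each possible outcome $y$. Hence an independent draw has $\imath\geq r'$ with probability at most $e^{-r'}/\epsilon$, for any $r'$.

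Consider the decoder which announces a codeword if it is the only one with $\imath\geq r$. When a given codeword is sent, some other codeword passes this test with probability at most $N_0e^{-r}/\epsilon\leq2\epsilon^3$, on average over the code. Call a codeword bad if this probability exceeds $\epsilon/2$ for the code actually drawn. The fraction $\beta$ of bad codewords has $\E\beta\leq4\epsilon^2$. Each of the others is decoded correctly with probability at least $\epsilon/2\geq e^{-\ell}$.

Consider also the list decoder which outputs all codewords with $\imath\geq r-k/2$, or the empty list if there are more than $e^k$ of them. By Markov's inequality, the latter happens with probability at most $2N_0e^{-r-k/2}/\epsilon\leq4\epsilon^3$. By \eqref{eq:exception}, the expected average error is therefore less than $F-\epsilon+4\epsilon^3$.

On the other hand, if $\beta\leq\frac12$, Theorem~\ref{thm:list} applies to the codewords which are not bad, and there are at least $e^{r-\ell-1}$ of them. The average error over the whole code is thus at least $F-\epsilon^4-2\beta$. This bound is trivially true if $\beta>\frac12$. Its expectation is at least $F-\epsilon^4-8\epsilon^2$, which is a contradiction for small $\epsilon$.
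\end{proof}

\subsection{Several rounds}
The next bound has the form of the success probability of $J$ separate codes whose backoffs from capacity are $g_1,\dots,g_J$.

\begin{lemma}\label{lem:rounds}
For every $J$ and $\xi\in(0,1)$ there is $\delta>0$ with the following property. Put $u=\max\{\sqrt n,|nC-\log M|\}$. If $n\geq1/\delta$, $u\leq\delta n$ and $\log D\leq\delta u$, then every $J$-round scheme has success probability at most
\begin{equation}\label{eq:product}
\sup\Big\{\prod_{j=1}^J\big(1-F_{b_j}(b_jC-g_j)\big)\;:\;\sum_{j=1}^Jg_j\leq nC-\log M+\xi u\Big\}+e^{-u^2/\xi n}\,.
\end{equation}
\end{lemma}
\begin{proof}
Let $A>1$ be a constant, to be chosen depending only on $W$, $J$ and $\xi$, and set $k=2(JA+3)u$. If $\delta$ is small enough given $A$, then Lemma~\ref{lem:round} applies with this $k$, and \eqref{eq:params} gives
\begin{equation}\label{eq:slack}
Jt'+\ell+J\leq\xi u\,.
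\end{equation}

Fix any randomness in the scheme at its best value, and refine each instrument so that every outcome has a single Kraus operator. Later steps may ignore the refinement. Given the message $m$ and the history $h$ of outcomes before round $j$, the memory is then in a pure state, and the input to round $j$ has the form \eqref{eq:states}. Let $\imath_j$ be the information density of round $j$ with respect to the posterior given $h$. The final posterior probability of the transmitted message is $\frac1M\exp\sum_j\imath_j$. Hence the success probability is at most
\begin{equation}\label{eq:spectrum}
\Pr\Big[\sum_j\imath_j\geq\log M-\ell\Big]+e^{-\ell}\,.
\end{equation}

Put $r_j^\star=\lfloor b_jC+Au\rfloor$. Let $r_j=r_j(m,h)$ be the largest integer $r\in[-1,r_j^\star]$ with $\Pr[\imath_j\geq r\,|\,m,h]\geq\epsilon$. It exists because $\Pr[\imath_j<-1\,|\,m,h]\leq1/e$. Call round $j$ regular if $m$ lies in none of the sets $\mathcal S$ of Lemma~\ref{lem:round} for the history $h$ and the integers in this range. This depends only on $(m,h)$, and it fails with probability at most $(r_j^\star+2)\epsilon$. In a regular round,
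\begin{align}
\Pr[\imath_j\geq r_j-k/2\,|\,m,h]&\leq1-F_{b_j}(r_j-t')+\epsilon\,,\label{eq:twopoint}\\
\Pr[\imath_j\geq r_j+1\,|\,m,h]&\leq\epsilon+e^{-c_0(A-1)^2u^2/n}\,.\label{eq:cap}
\end{align}
The second line holds by the definition of $r_j$ if $r_j<r_j^\star$. If $r_j=r_j^\star$, it follows from the first line, \eqref{eq:slack} and Lemma~\ref{lem:F}(i).

Suppose that the event in \eqref{eq:spectrum} occurs, that all rounds are regular, and that $\imath_j<r_j+1$ for all $j$. Then
\begin{equation}\label{eq:event}
\sum_jr_j\geq\log M-\ell-J\qquad\text{and}\qquad\imath_j\geq r_j-k/2\quad\text{for all }j\,.
\end{equation}
Indeed, if the second statement failed for some $j$, then by \eqref{eq:slack} we would have
\begin{equation}
\sum_j\imath_j<\sum_jr_j^\star+J-k/2\leq nC+J-3u<\log M-\ell\,.
\end{equation}

Since $r_j$ is determined by $(m,h)$, conditioning round by round and using \eqref{eq:twopoint} gives
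\begin{equation}
\E\prod_{j=1}^J\frac{\id[\text{round $j$ is regular and }\imath_j\geq r_j-k/2]}{1-F_{b_j}(r_j-t')+\epsilon}\leq1\,.
\end{equation}
The probability that all rounds are regular and \eqref{eq:event} holds is therefore at most the largest product of the denominators that is compatible with \eqref{eq:event}. Substitute $g_j=b_jC-r_j+t'$ and use \eqref{eq:slack}. This product is then at most the supremum in \eqref{eq:product} plus $2^J\epsilon$.

Collecting the exceptional probabilities, the success probability exceeds the supremum by at most
\begin{equation}
Je^{-c_0(A-1)^2u^2/n}+O(n)\,e^{-\ell/4}\,.
\end{equation}
As $u^2/n\geq1$, we can choose $A$ so that the first term is at most $\frac12e^{-u^2/\xi n}$. We also have $\ell\geq n^{1/4}$ and $\ell\geq\delta^{-1/2}u^2/n$, so the second term obeys the same bound for small $\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
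We start with the converse statements. In (a), $u=O(\sqrt n)$ and Lemma~\ref{lem:rounds} applies for every $\xi$ once $n$ is large. Write $g_j=z_j\sqrt{nV/J}$. The constraint in \eqref{eq:product} becomes $\frac1J\sum_jz_j\leq z+O(\xi)+o(1)$. By Lemma~\ref{lem:F}(ii) and $b_j=n/J+o(n)$, the product is at most $\prod_j\Phi(z_j)+o(1)$, uniformly in the $z_j$. Since $\log\Phi$ is concave,
\begin{equation}
\limsup_{n\to\infty}\,(1-\Perr)\leq\Phi\big(z+O(\xi)\big)^J+e^{-1/\xi}\,.
\end{equation}
Now let $\xi\to0$.

In (b) and (c) we have $u=nC-\log M$ for large $n$, and $u^2/n\to\infty$. Given $\xi$, Lemma~\ref{lem:rounds} applies for large $n$, provided in (c) that $R$ is close enough to $C$. At least one of the $g_j$ in \eqref{eq:product} is at most $(1+\xi)u/J$. Under the same provisos, Lemma~\ref{lem:F}(iii) then gives
\begin{equation}
\Perr\geq\exp\Big(-(1+\xi)^4\frac{u^2}{2JVn}\Big)-\exp\Big(-\frac{u^2}{\xi n}\Big)\,.
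\end{equation}
For small $\xi$ the second term is negligible. This proves the converse in both cases.

For achievability, use a separate code of size $M_j=\lceil M^{b_j/n}\rceil$ in each round, and keep the best $M$ of the resulting messages. By \cite{tt,wrg}, for each $\varepsilon\in(0,1)$ there are codes of length $b$ with error at most $\varepsilon$ and $\log$-size $bC+\sqrt{bV}\,\Phi^{-1}(\varepsilon)+o(\sqrt b)$. In (a) we have $\log M_j=b_jC-z\sqrt{b_jV}+o(\sqrt n)$. The rounds therefore succeed independently, each with probability at least $\Phi(z)-o(1)$.

For (b) and (c), the bound of Burnashev and Holevo~\cite{bh} gives codes with error at most $2M_j^s(\tr\sigma^{1+s})^{b_j}$ for any $s\in[0,1]$. Here $\log\tr\sigma^{1+s}=-sC+\frac12s^2V+O(s^3)$. Choosing $s=u/nV$ and summing over the rounds gives
\begin{equation}
-\log\Perr\geq\frac{u^2}{2JVn}\big(1-O(u/n)-o(1)\big)\,,
\end{equation}
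which matches the converse. \qed

\section{Discussion}
For pure-state channels with $V>0$, coherence across the block is necessary for the error exponent near capacity, although it is not necessary for the capacity. When the output is measured in pieces, the standard deviations of the pieces add, while a joint measurement adds their variances.

The proof is confined to pure states. Theorem~\ref{thm:main} is false for commuting mixed states, which can be measured one at a time without loss. It would be interesting to find the formula for general CQ channels, which must interpolate between these two cases. I have also not shown that $E_J(R)=E_1(R)/J$ exactly on an interval of rates below $C$, only that the two sides have ratio tending to one.

Finally, Corollary~\ref{cor:stream} does not determine the order of $E_\infty(R)$. Forney's argument, with an inner code of rate $R'$ and bounded-distance decoding of the outer code, achieves $\frac12(1-R/R')$ times the random coding exponent at $R'$. This is of order $(C-R)^3$ for $R'=(R+C)/2$. Closing the gap between this and $o((C-R)^2)$ would need either better receivers or a much smaller value of $t$ in Theorem~\ref{thm:list}.

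\end{document}
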